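# A Short Complexity Proof for a Kernel-Function Interior-Point Algorithm in Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Wang and Roos analyzed a primal-dual interior-point algorithm for optimization over a product of $N$ second-order cones. It is based on a kernel function with parameters $p\in[0,1]$ and $q>0$. We give a short, self-contained proof of their iteration bounds for the same algorithm and default step size, assuming as they do a strictly feasible start near the central path. The bounds are $O(\sqrt N\log N\log\frac N\epsilon)$ for large updates, with $p=1$ and a suitable $q$ of order $\log N$, and $O(\sqrt N\log\frac N\epsilon)$ for small updates, with $p$ and $q$ fixed. The proof needs no inverse functions, no auxiliary extremal problems and no derivatives of spectral functions. It also gives smaller constants and covers all $q>0$.

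**Keywords:** second-order conic optimization, interior-point methods, kernel functions, large- and small-update methods, polynomial complexity.

**AMS Subject Classification:** 90C25, 90C51

## 1 Introduction

In second-order conic optimization (SOCO) the variables are restricted to a product $\mathcal K=\mathcal K^1\times\dots\times\mathcal K^N\subseteq\mathbf R^n$ of cones of the type

$$K=\{x=(x_1;\bar x)\;:\;x_1\ge\|\bar x\|\}.$$

Given $b\in\mathbf R^m$, $c\in\mathbf R^n$ and a matrix $A\in\mathbf R^{m\times n}$ of rank $m$, the primal and dual problems are

$$(P)\quad\min\{c^Tx: Ax=b,\ x\in\mathcal K\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$

Primal-dual interior-point methods for these problems commonly use the scaling of Nesterov and Todd [6]; see also Tsuchiya [9]. Peng, Roos and Terlaky [7] combined this scaling with self-regular barrier functions and obtained the bound $O(\sqrt N\log N\log\frac N\epsilon)$ for large-update methods. For linear optimization, Bai, El Ghami and Roos [1] gave a simpler scheme of analysis that covers a broad class of kernel functions. Bai, Wang and Roos [2] carried that scheme over to SOCO for the kernel functions

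$$\psi(t)=\frac{t^{p+1}-1}{p+1}+\frac{t^{-q}-1}{q},\qquad t>0,\quad p\in[0,1],\quad q>0. \tag{1}$$

Later work treats more general kernels for SOCO [3], semidefinite optimization [4] and symmetric cones [5, 10]. To our knowledge these papers keep the scheme of [1].

The purpose of this paper is to prove the iteration bounds of [2] directly. The result is Theorem 5.1. It applies to all kernels (1), with the default step size of [2] and a strictly feasible starting point whose barrier value is at most the threshold $\tau\ge1$. The argument differs from that of [2] in three places.

- **The inner iteration.** In [2] the barrier function is differentiated twice along the search direction. The step size then comes from Lemmas 4.2–4.5 of [1], through the inverse function of $-\frac12\psi'$. We average the scalar Taylor inequality with doubly stochastic weights and check the step size directly.
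- **The size of the gradient.** In [2] this is estimated by Theorem 4.9 of [1], which solves an extremal problem in terms of the inverse of $\psi$. We use the pointwise inequality $\psi(t)\le t^{1-p}\psi'(t)^2$.
- **The update of the barrier parameter.** In [2] this needs a second extremal problem, Theorem 3.2 of [1], and two different upper bounds on the inverse of $\psi$. We use a triangle inequality for the square root of the barrier function, which serves for large and small updates alike.

Several ingredients are borrowed, although all are proved below. Lemma 3.3 is the exponential convexity inequality of [7, Proposition 6.2.9], and the way of counting inner iterations also goes back to [7]. For strongly convex kernels, which here means $p=1$, pointwise estimates in the spirit of Section 3.1 appear in [7] as well. The averaging in Lemma 3.4 is the standard proof of the generalized Klein inequality for matrices (see [8]). The step size, and the idea of comparing two values of $\psi'$ to justify it, come from [1, 2].

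Section 2 sets up the algorithm. Section 3 contains the inequalities for the kernel and barrier functions, and Section 4 applies them to one inner iteration. The iteration bounds are derived in Section 5, and Section 6 adds some remarks. A short construction of the scaling matrix is given in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, and $K_+$ and $\mathcal K_+$ for the interiors of $K$ and $\mathcal K$. Throughout,

$$\langle x,s\rangle:=2x^Ts,\qquad \|x\|_F:=\sqrt{\langle x,x\rangle},\qquad \kappa:=p+q+1,\qquad \gamma:=\frac{\kappa}{(p+1)(q+1)}\in(0,1].$$

## 2 Preliminaries

### 2.1 Algebraic properties of second-order cones

For a single block $x=(x_1;\bar x)$ put

$$\lambda_\pm(x):=x_1\pm\|\bar x\|,\qquad z_\pm(x):=\tfrac12\bigl(1;\ \pm\bar x/\|\bar x\|\bigr),$$

where the quotient is read as $0$ if $\bar x=0$. Then $x=\lambda_+z_++\lambda_-z_-$. With $Q:=\mathrm{diag}(1,-1,\dots,-1)$, we define $\det x:=\lambda_+\lambda_-=x^TQx$.

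A vector $x\in\mathbf R^n$ has $N$ blocks, and hence $2N$ eigenvalues $\lambda_i(x)$. Let $z_i(x)$ be the corresponding vectors, padded with zeros, and let $\lambda_{\min}(x)$ be the least eigenvalue. Thus $x\in\mathcal K_+$ if and only if $\lambda_{\min}(x)>0$. For a scalar function $f$ we set $f(x):=\sum_i f(\lambda_i(x))z_i(x)$. Let $e$ be the vector whose blocks all equal $(1;0)$. The definitions give, block by block,

$$\sum_i z_i(x)=e,\qquad \langle z_i(x),e\rangle=1,\qquad \langle z_i(x),z_k(s)\rangle\ge0, \tag{2}$$

$$\langle f(x),h(x)\rangle=\sum_i f(\lambda_i(x))\,h(\lambda_i(x)). \tag{3}$$

In each block $\lambda_-(x+s)\ge\lambda_-(x)+\lambda_-(s)$ by the triangle inequality, and $|\lambda_i(s)|\le\|s\|_F$ by (3). Therefore

$$\lambda_{\min}(x+s)\ge\lambda_{\min}(x)-\|s\|_F. \tag{4}$$

The barrier function is

$$\Psi(x):=\sum_{i=1}^{2N}\psi(\lambda_i(x)),\qquad x\in\mathcal K_+.$$

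### 2.2 Re-scaling the cone

For $x,s\in K_+$, the Nesterov–Todd scaling matrix is a symmetric positive definite matrix $W$ such that

$$Wx=W^{-1}s,\qquad WQW=\eta Q\ \text{ for some }\eta>0. \tag{5}$$

Lemma A.1 constructs it. Such a matrix preserves the set $\{u:\det u>0\}=K_+\cup(-K_+)$. Since $e^TWe>0$, it maps $K_+$ onto $K_+$. Moreover, for all $u$ and $w$,

$$(Wu)^T(W^{-1}w)=u^Tw,\qquad \det(Wu)\det(W^{-1}w)=\det u\,\det w. \tag{6}$$

For $x,s\in\mathcal K_+$ we let $W$ be the block diagonal matrix formed from the scalings of the blocks. Given $\mu>0$, we define

$$v:=\frac{Wx}{\sqrt\mu}=\frac{W^{-1}s}{\sqrt\mu}\in\mathcal K_+.$$

The feasible points with $v=e$ form the central path, and the duality gap at such a point is $N\mu$.

### 2.3 The search direction and the algorithm

With $\bar A:=AW^{-1}/\sqrt\mu$, the direction of [2] is defined by

$$\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=-\psi'(v),$$

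together with $\Delta x:=\sqrt\mu\,W^{-1}d_x$ and $\Delta s:=\sqrt\mu\,Wd_s$. A step in this direction preserves the linear constraints. The vectors $d_x$ and $d_s$ are the orthogonal projections of $-\psi'(v)$ onto the null space and the row space of $\bar A$. Hence, with $g:=\|\psi'(v)\|_F$,

$$\|d_x\|_F^2+\|d_s\|_F^2=g^2=\sum_i\psi'(\lambda_i(v))^2. \tag{7}$$

The default step size is

$$\alpha:=\frac{1}{\kappa\,(1+2g)^{\frac{q+2}{q+1}}}. \tag{8}$$

This is the step size (39) of [2], whose proximity measure is $\delta=g/2$. Figure 1 states the algorithm. A pass through the inner loop is an *inner iteration*, and a pass through the outer loop is an *outer iteration*.

```
Input: τ ≥ 1, θ ∈ (0,1), ε > 0, μ = μ⁰ with Nμ⁰ > ε,
       and a strictly feasible (x, y, s) with Ψ(v) ≤ τ.

while Nμ ≥ ε:
    μ := (1 − θ)μ
    while Ψ(v) > τ:
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```

Figure 1: The algorithm. The vector $v$, the direction and $\alpha$ always refer to the current $x$, $s$ and $\mu$.

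## 3 Properties of the barrier function

### 3.1 Inequalities for the kernel function

From (1),

$$\psi'(t)=t^p-t^{-q-1},\qquad \psi''(t)=p\,t^{p-1}+(q+1)t^{-q-2}.$$

Thus $\psi(1)=\psi'(1)=0$, $\psi''(1)=\kappa$, $\psi''>0$ and $\psi'''<0$. In particular $\psi\ge0$.

**Lemma 3.1** *For $t>0$ one has $|\psi'(t)|\ge t^{p-1}|t-1|$ and $\psi(t)\le t^{1-p}\psi'(t)^2$.*

**Proof:** The number $t^{p-1}$ lies between $t^{-q-1}$ and $t^p$, so $|\psi'(t)|\ge|t^p-t^{p-1}|$. This is the first inequality. The second follows from it, because $\psi(t)\le(t-1)\psi'(t)$ by convexity. □

**Lemma 3.2** *For $t>0$ and $\beta\ge1$ one has $\sqrt{\psi(\beta t)}\le\beta\sqrt{\psi(t)}+\sqrt{\psi(\beta)}$.*

**Proof:** If $t\le1$, then $\beta t\in[t,\beta]$, and convexity gives $\psi(\beta t)\le\max\{\psi(t),\psi(\beta)\}$.

Let $t>1$. The function $2\psi\psi''-(\psi')^2$ vanishes at $1$ and has derivative $2\psi\psi'''\le0$. On $(1,\infty)$ it has the sign of $(\sqrt\psi)''$. So $h(u):=\sqrt{\psi(1+u)}$ is concave for $u\ge0$, with $h(0)=0$. Such a function is subadditive and satisfies $h(\beta u)\le\beta h(u)$. Hence

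$$h(\beta t-1)=h\bigl(\beta(t-1)+(\beta-1)\bigr)\le\beta h(t-1)+h(\beta-1).\qquad\square$$

### 3.2 Inequalities for the barrier function

**Lemma 3.3 (cf. Proposition 6.2.9 in [7])** *Let $u,w,v\in\mathcal K_+$ satisfy $v^Tv=u^Tw$ and $(\det v)^2=\det u\,\det w$ in each block. Then $\Psi(v)\le\frac12(\Psi(u)+\Psi(w))$.*

**Proof:** It suffices to treat one block. Put $t_\pm:=\sqrt{\lambda_\pm(u)\lambda_\pm(w)}$. The pairs $\lambda_\pm(v)$ and $t_\pm$ have the same product, so we can write $\lambda_\pm(v)=D\exp(\pm\xi)$ and $t_\pm=D\exp(\pm\zeta)$ with $D>0$ and $\xi,\zeta\ge0$. By the Cauchy–Schwarz inequality,

$$\lambda_+(v)^2+\lambda_-(v)^2=2u^Tw\le2\bigl(u_1w_1+\|\bar u\|\,\|\bar w\|\bigr)=t_+^2+t_-^2,$$

which means that $\xi\le\zeta$. For every real $r$ it follows that

$$\sum_\pm\lambda_\pm(v)^r=2D^r\cosh r\xi\le2D^r\cosh r\zeta=\sum_\pm t_\pm^r\le\frac12\sum_\pm\bigl(\lambda_\pm(u)^r+\lambda_\pm(w)^r\bigr).$$

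Apply this with $r=p+1$ and with $r=-q$, and use (1). □

**Lemma 3.4** *Suppose that all eigenvalues of $v$ and $u$ are at least $\sigma>0$, and that $\psi''\le M$ on $[\sigma,\infty)$. Then*

$$\Psi(u)\le\Psi(v)+\langle\psi'(v),u-v\rangle+\tfrac M2\|u-v\|_F^2.$$

**Proof:** Write $\lambda_i=\lambda_i(v)$, $\omega_k=\lambda_k(u)$ and $P_{ik}=\langle z_i(v),z_k(u)\rangle$. By (2), the matrix $P$ is nonnegative, and all its row and column sums are $1$. Multiply Taylor's inequality

$$\psi(\omega_k)\le\psi(\lambda_i)+\psi'(\lambda_i)(\omega_k-\lambda_i)+\tfrac M2(\omega_k-\lambda_i)^2$$

by $P_{ik}$ and sum over $i$ and $k$. The first two sums are $\Psi(u)$ and $\Psi(v)$. By bilinearity and (3), the other two are given by

$$\sum_{i,k}P_{ik}\psi'(\lambda_i)(\omega_k-\lambda_i)=\langle\psi'(v),u\rangle-\langle\psi'(v),v\rangle,$$

$$\sum_{i,k}P_{ik}(\omega_k-\lambda_i)^2=\|u\|_F^2-2\langle v,u\rangle+\|v\|_F^2.\qquad\square$$

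**Lemma 3.5** *If $v\in\mathcal K_+$ and $\Psi(v)\ge1$, then $g=\|\psi'(v)\|_F\ge\frac12\Psi(v)^{\frac p{p+1}}$.*

**Proof:** Write $\Psi(v)=R^{p+1}$ with $R\ge1$. If $v$ has an eigenvalue $t\ge2R$, then (7) and Lemma 3.1 give $g\ge t^p(1-1/t)\ge\frac12R^p$. Otherwise, summing the second inequality of Lemma 3.1 over the eigenvalues gives $R^{p+1}\le(2R)^{1-p}g^2$, so that $g^2\ge\frac12R^{2p}$. □

**Lemma 3.6** *For $v\in\mathcal K_+$ and $\beta\ge1$ one has*

$$\sqrt{\Psi(\beta v)}\le\beta\sqrt{\Psi(v)}+\sqrt{2N\psi(\beta)}, \tag{9}$$

$$\Psi(\beta v)\le\beta^{p+1}\Bigl(\Psi(v)+\frac{2N}{p+1}+\frac{2N}{q}\Bigr). \tag{10}$$

**Proof:** For (9), apply Lemma 3.2 to each eigenvalue and use the triangle inequality in $\mathbf R^{2N}$. For (10), sum the inequality $\psi(\beta t)\le\beta^{p+1}\bigl(\frac{t^{p+1}}{p+1}+\frac{t^{-q}}q\bigr)$ over the eigenvalues. □

All the asymptotic bounds will follow from (9). We include (10) only to recover the exact form of the large-update bound in [2].

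## 4 Analysis of an inner iteration

Let $x_+=x+\alpha\Delta x$ and $s_+=s+\alpha\Delta s$, with $\alpha$ as in (8). Let $v_+$ be the scaled vector of this pair, for the same $\mu$.

**Lemma 4.1** *One has $x_+,s_+\in\mathcal K_+$ and $\Psi(v_+)\le\Psi(v)-\frac14\alpha g^2$.*

**Proof:** Put $\sigma:=(1+2g)^{-1/(q+1)}\le1$ and $\lambda:=\lambda_{\min}(v)$. For $t\ge\sigma$,

$$\psi''(t)\le\psi''(\sigma)\le\kappa\,\sigma^{-q-2}=1/\alpha. \tag{11}$$

We have $\psi'(\sigma)\le1-\sigma^{-q-1}=-2g$, while $\psi'(\lambda)\ge-g$ by (7). Hence $\lambda\ge\sigma$, and (11) gives

$$g\le\psi'(\lambda)-\psi'(\sigma)\le(\lambda-\sigma)/\alpha.$$

By (4) and (7), all eigenvalues of

$$u:=v+\alpha d_x,\qquad w:=v+\alpha d_s$$

are therefore at least $\lambda-\alpha g\ge\sigma$. So $x_+=\sqrt\mu\,W^{-1}u$ and $s_+=\sqrt\mu\,Ww$ lie in $\mathcal K_+$.

Apply (6), first to the scaling of $(x_+,s_+)$ and then to $W$. In each block this gives

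$$v_+^Tv_+=\frac{x_+^Ts_+}{\mu}=u^Tw,\qquad(\det v_+)^2=\frac{\det x_+\det s_+}{\mu^2}=\det u\,\det w.$$

Now Lemma 3.3, Lemma 3.4 with $M=1/\alpha$, and (7) yield

$$\begin{aligned}\Psi(v_+)&\le\tfrac12\bigl(\Psi(u)+\Psi(w)\bigr)\\&\le\Psi(v)+\tfrac\alpha2\langle\psi'(v),d_x+d_s\rangle+\tfrac\alpha4\bigl(\|d_x\|_F^2+\|d_s\|_F^2\bigr)=\Psi(v)-\tfrac\alpha4g^2.\qquad\square\end{aligned}$$

**Lemma 4.2** *If $\Psi(v)\ge1$, then*

$$\Psi(v_+)^\gamma\le\Psi(v)^\gamma-\frac1{64(p+1)(q+1)}.$$

**Proof:** By Lemma 3.5 we have $g\ge\frac12$ and $1+2g\ge\Psi(v)^{p/(p+1)}$. Since $1-\gamma=\frac{pq}{(p+1)(q+1)}$, Lemma 4.1 gives

$$\Psi(v)-\Psi(v_+)\ge\frac1{4\kappa}\Bigl(\frac g{1+2g}\Bigr)^2(1+2g)^{\frac q{q+1}}\ge\frac{\Psi(v)^{1-\gamma}}{64\kappa}.$$

By concavity of $t\mapsto t^\gamma$,

$$\Psi(v)^\gamma-\Psi(v_+)^\gamma\ge\gamma\,\Psi(v)^{\gamma-1}\bigl(\Psi(v)-\Psi(v_+)\bigr)\ge\frac\gamma{64\kappa}=\frac1{64(p+1)(q+1)}.\qquad\square$$

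## 5 Iteration bounds

Put $\beta:=1/\sqrt{1-\theta}$ and

$$B_1:=\Bigl(\beta\sqrt\tau+\sqrt{2N\psi(\beta)}\Bigr)^2,\qquad B_2:=\beta^{p+1}\Bigl(\tau+\frac{2N}{p+1}+\frac{2N}q\Bigr),\qquad\ell:=\frac1\theta\log\frac{N\mu^0}\epsilon.$$

**Theorem 5.1** *Let $p\in[0,1]$ and $q>0$. Run the algorithm of Figure 1, on input as specified there, with the step size (8). Then all iterates are strictly feasible, and there are at most $\lceil\ell\rceil$ outer iterations. Each of them contains at most*

$$64(p+1)(q+1)\min\{B_1,B_2\}^\gamma$$

*inner iterations.*

**Proof:** Strict feasibility follows from Lemma 4.1. Every outer iteration begins with $\Psi(v)\le\tau$. The update of $\mu$ replaces $v$ by $\beta v$, after which $\Psi(v)\le\min\{B_1,B_2\}$ by Lemma 3.6. Every inner iteration begins with $\Psi(v)>\tau\ge1$. By Lemma 4.2 it lowers the nonnegative quantity $\Psi(v)^\gamma$ by at least $1/(64(p+1)(q+1))$. This gives the bound on the inner iterations. Finally, after $\lceil\ell\rceil$ updates we have $N\mu<N\mu^0\exp(-\theta\ell)=\epsilon$. □

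The proof applies equally to any line search that keeps strict feasibility and decreases $\Psi$ at least as much as the step (8).

In [2] the number of outer iterations is taken to be $\frac1\theta\log\frac N\epsilon$, which amounts to setting $\mu^0=1$ and omitting the rounding. From here on we also take $\mu^0=1$, and in the $O$-estimates we assume $\log\frac N\epsilon\ge1$.

### 5.1 Large-update methods

Since $\psi(\beta)\le\beta^{p+1}/(p+1)\le\beta^2$, we have $B_1\le(\sqrt\tau+\sqrt{2N})^2/(1-\theta)$. For fixed $\theta$ and $\tau=O(N)$, the total number of inner iterations is therefore

$$O\Bigl((q+1)\,N^{\frac{p+q+1}{(p+1)(q+1)}}\log\frac N\epsilon\Bigr),$$

uniformly in $p\in[0,1]$ and $q>0$. In [2] this is obtained for $q\ge1$.

For $N\ge2$, take $p=1$ and $q=\frac12\log(4N)-1$, as in [2]. Then $\gamma=\frac12+\frac1{\log(4N)}$, so $N^\gamma\le\exp(1)\sqrt N$. The bound becomes

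$$O\Bigl(\sqrt N\,\log N\,\log\frac N\epsilon\Bigr).$$

To recover the explicit bound of [2], we use $B_2$. Since $p+1\le2$, we have $B_2\le\frac{2\beta^{p+1}}{p+1}\bigl(\tau+\frac{q+2}qN\bigr)$. For all admissible parameters the total is thus at most

$$\frac{64(p+1)(q+1)}{(1-\theta)^{\frac{p+q+1}{2(q+1)}}}\left(\frac{2\bigl(\tau+\frac{q+2}qN\bigr)}{p+1}\right)^{\frac{p+q+1}{(p+1)(q+1)}}\lceil\ell\rceil.$$

This is formula (43) of [2], with $64\lceil\ell\rceil$ in place of $100\,\ell$. The smaller constant absorbs the rounding whenever $\ell\ge2$.

### 5.2 Small-update methods

Since $\psi''\le\kappa$ on $[1,\infty)$, we have $\psi(\beta)\le\frac\kappa2(\beta-1)^2$. Also $\beta-1=\beta(1-\sqrt{1-\theta})\le\beta\theta$. As $B_1\ge1$ and $\gamma\le1$, it follows that

$$B_1^\gamma\le B_1\le\frac{\bigl(\sqrt\tau+\theta\sqrt{\kappa N}\bigr)^2}{1-\theta}.$$

The total number of inner iterations is therefore at most

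$$\frac{32(p+1)(q+1)\kappa}{1-\theta}\Bigl(\theta\sqrt{2N}+\sqrt{2\tau/\kappa}\Bigr)^2\lceil\ell\rceil. \tag{12}$$

Let $p$ and $q$ be fixed, let $\tau=O(1)$, and let $\theta=\Theta(1/\sqrt N)$ be bounded away from $1$. Then (12) is

$$O\Bigl(\sqrt N\,\log\frac N\epsilon\Bigr).$$

The explicit bound in Section 5.2 of [2] requires $q\ge1-p$. It has $50\,\ell$ in place of $32\lceil\ell\rceil$, and $\frac{(p+1)\tau}{2N}+\frac\kappa q$ in place of $2/\kappa$. The latter expression is the larger one, because $\kappa^2\ge(q+1)^2\ge2q$. So (12) implies that bound, and the rounding is again absorbed when $\ell\ge2$. For the choice $p=0$, $q=1$, $\tau=1$, $\theta=1/\sqrt{2N}$ made in [2], the bound (12) equals $512\lceil\ell\rceil/(1-\theta)$, compared with $1333\,\ell/(1-\theta)$ there.

## 6 Conclusions and remarks

The iteration bounds of [2] follow from Taylor's inequality, the Cauchy–Schwarz inequality and convexity in one variable. The orders of the two main bounds are unchanged.

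Lemma 3.2 uses only $\psi(1)=\psi'(1)=0$, $\psi''>0$ and $\psi'''\le0$. Inequality (9) therefore holds for every kernel function with these properties.

Avoiding the second derivative of $\Psi$ also removes a delicate point. In a single block, let $\bar v\ne0$, and let $d=(0;\bar d)$ with $0\ne\bar d\perp\bar v$. The second derivative of $\Psi$ at $v$ in the direction $d$ is

$$2\|\bar d\|^2\,\frac{\psi'(\lambda_+)-\psi'(\lambda_-)}{\lambda_+-\lambda_-},$$

whereas the expression used in formula (37) of [2] gives $\|\bar d\|^2(\psi''(\lambda_+)+\psi''(\lambda_-))$. So that formula is not an identity in general. As Theorem 5.1 shows, the iteration bounds are not affected.

## A Existence of the scaling matrix

The following fact is well known [6, 9]. The vector $a$ in the proof is the one that appears in the appendix of [2].

**Lemma A.1** *For $x,s\in K_+$ there is a symmetric positive definite matrix $W$ satisfying (5).*

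**Proof:** Put $\hat x=x/\sqrt{\det x}$, $\hat s=s/\sqrt{\det s}$ and

$$a=\frac{\hat s+Q\hat x}{\sqrt{2+2\hat x^T\hat s}},\qquad H=2aa^T-Q.$$

Direct multiplication gives $a^TQa=1$ and $H\hat x=\hat s$.

For every $a$ in the connected set $\{a:a^TQa=1,\ a_1>0\}$, the symmetric matrix $H=2aa^T-Q$ satisfies $HQH=Q$ and is thus nonsingular. At $a=e$ it is the identity, so by continuity it is positive definite on the whole set.

Taking positive definite square roots in $QHQ=H^{-1}$ gives $QH^{1/2}Q=H^{-1/2}$, that is, $H^{1/2}QH^{1/2}=Q$. With $\eta=\sqrt{\det s/\det x}$, the matrix $W=(\eta H)^{1/2}$ therefore satisfies $WQW=\eta Q$ and $W^2x=s$. □
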